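# What a Wide Two-Layer Network Cannot Learn with a Frozen Feedback Jacobian: A Neuron Specialization Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The Align-zero and Align-ada rules of Boopathy and Fiete freeze the feedback Jacobian at initialization, and they match gradient descent in the neural tangent kernel limit. We show that this equivalence does not extend in general to feature learning. We consider scalar-output two-layer networks with Gaussian inputs in dimension $d$, Gaussian initial weights and zero initial biases. Given at most $d^K$ samples and width at least $d^{14K}$, these rules can specialize a non-negligible fraction of neurons to only polylogarithmically many coordinate directions, whatever error signal drives them. For one explicit target, they consequently have squared error $\Omega(K^{-3/2})$ whenever a width-normalized measure of parameter movement is at most $d^K$. This order is sharp for ReLU networks, where training the last layer alone attains it. In contrast, layerwise backpropagation on a ReLU network with small output initialization reaches error $O(1/d)$ with a fixed polynomial budget. So does Align-prop, which freezes the feedback weights but keeps the activation derivatives current.

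## 1. Introduction

Backpropagation requires a feedback pathway that tracks the forward pathway throughout learning, which is hard to reconcile with biology. Boopathy and Fiete (2022) showed that width can remove this requirement. Their Align-zero and Align-ada rules use the feedback Jacobian from time zero, yet agree with gradient descent in the neural tangent kernel (NTK) limit. They offered this as a reason to expect the rules to scale like gradient descent in sufficiently wide networks, and left other infinite-width limits open.

Known lower bounds for kernels do not settle this question. The forward pass of an Align-trained network remains nonlinear, and its weights can move far from initialization. In particular, the rules can take one large gradient step, which is enough to outperform kernel methods on some tasks (Ba et al., 2022; Damian et al., 2022).

We identify a different obstruction. Under frozen feedback, the displacement of every neuron is a multiple of one common vector field, evaluated at that neuron's initial weight. First, we show that such a field cannot steer a wide layer toward many different directions. Second, we construct a task that requires exactly this ability.

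Our contributions concern two-layer networks with Gaussian inputs, Gaussian initial weights and zero initial biases:

- We bound the number of coordinate directions to which a wide frozen-feedback layer can specialize. With polynomially many samples the bound is polylogarithmic in $d$, for every loss, learning rate and training time (Propositions 1 and 2).
- We deduce that, with polynomially many samples and polynomially bounded movement, these networks miss all sufficiently high-degree components of an additive target. This holds in the NTK scaling, the mean-field scaling and every scaling between them (Proposition 3).
- For ReLU networks and an explicit target, we show that the resulting bound is sharp up to a constant factor (Proposition 4).
- We show that layerwise backpropagation and Align-prop, with small output initialization, learn that target to vanishing error in polynomial time (Proposition 5). This gives a superpolynomial separation between rules that are equivalent in the NTK limit.

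## 2. Related Work

**Wide neural networks.** Wide networks behave as kernel machines in the NTK scaling (Jacot et al., 2018) and can learn features in other scalings (Yang and Hu, 2021). Linearized networks with polynomial resources fit only low-degree polynomials (Ghorbani et al., 2021). Li, Ma and Zhang (2020) separated truncated gradient descent from kernel methods using sums of absolute values, and our target is a variant of theirs. Oko et al. (2024) proved that layerwise training learns sums of ridge functions by amplifying each neuron's largest initial overlap. Proposition 5 uses that mechanism. Our main contribution is the lower bound, which applies to a nonlinear class of trained networks and to a single fixed target.

**Learning from one gradient step.** The closest lower bounds concern one large step on the first layer. Dandi et al. (2023) determine which directions of a low-dimensional target this step finds at each polynomial sample size. Cui et al. (2024) bound its test error when sample size and width are proportional to $d$. These results use the gradient supplied by the task. Our bounds hold simultaneously for all weightings of the training examples, including weightings chosen with knowledge of the target. This uniformity is what covers arbitrarily long runs of Align-ada.

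**Biologically-plausible learning.** Bordelon and Pehlevan (2023) describe several alternatives to backpropagation in the feature-learning regime using dynamical mean-field theory. Garg and Vempala (2022) separate feedback alignment from gradient descent for linear low-rank factorization. We know of no published superpolynomial lower bound for Align-ada.

**Proof techniques.** Our splitting of a coefficient vector into a head and a flat tail is the critical-index method (Servedio, 2007). Moment bounds for functions of weakly correlated Gaussians go back to Taqqu (1977). Klartag and Regev (2011) used hypercontractivity to study how random subspaces intersect a fixed set, and Ghazi, Kamath and Raghavendra (2018) reduced the dimension of Gaussian polynomials by random linear substitution. We combine these ideas with a rank argument.

## 3. Specialization Under Frozen Feedback

This section describes the hidden layers that the Align rules can reach. We then bound their specialization, first at infinite width and then at finite width.

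### 3.1 Frozen-feedback networks

Let the training inputs $X_1,\dots,X_n$ and the test input $x$ be independent samples from $N(0,I_d)$. Let $\sigma$ be 1-Lipschitz and not affine, for example ReLU or tanh. Fix a version of its derivative with $|\sigma'|\le1$. The network is

$$f(x)=c_0+\frac1m\sum_{j=1}^m c_j\,\sigma(v_j\cdot x+b_j).$$

All biases, including $c_0$, start at zero. The weights start at $v_j^{(0)}=w_j/\sqrt d$ and $c_j^{(0)}=\gamma a_j$, where the $w_j\in\mathbb R^d$ and $a_j\in\mathbb R$ are standard Gaussians, independent of each other and of the data. The output scale $\gamma\in[0,\sqrt m]$ is deterministic. The NTK scaling is $\gamma=\sqrt m$, and the mean-field scaling is $\gamma=1$.

Both Align-zero and Align-ada update the hidden weights by

$$\dot v_j=\frac{\eta\,a_j}{n}\sum_{i=1}^n \delta_i^{(t)}\,\sigma'(v_j^{(0)}\cdot X_i)\,X_i,\tag{1}$$

where $\delta_i^{(t)}$ is the current output error and $\eta$ absorbs the scaling. Integration gives $v_j=v_j^{(0)}+a_jF_\alpha(w_j)$ for some $\alpha\in\mathbb R^n$, where

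$$F_\alpha(w)=\sum_{i=1}^n\alpha_i\,\sigma'\!\left(\frac{w\cdot X_i}{\sqrt d}\right)\frac{X_i}{\|X_i\|}.$$

We call $f$ a **frozen-feedback network** if there is an $\alpha\in\mathbb R^n$ such that

$$v_j\in\operatorname{span}\{w_j,F_\alpha(w_j)\}\qquad\text{for every }j.$$

The final output weights and biases are unrestricted. The definition covers both rules in continuous or discrete time, with any loss, minibatch order and learning-rate schedule, and with momentum or weight decay shared across neurons. It also covers one gradient step on arbitrarily preprocessed labels, followed by any training of the last layer.

Throughout, $K\ge1$ is a fixed integer and $d\to\infty$. "With high probability" means with probability $1-o(1)$.

### 3.2 Specialization at infinite width

A weight vector $v$ is **$\tau$-specialized to coordinate $l$** if $|v_l|>\tau\|v\|$. The initial weights from which such a vector can be reached form the set

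$$E_l(\alpha,\tau)=\{w:\ |v_l|>\tau\|v\|\text{ for some }v\in\operatorname{span}\{w,F_\alpha(w)\}\}.$$

Let $\mu$ be the standard Gaussian measure. At infinite width, $\mu(E_l(\alpha,\tau))$ bounds the fraction of neurons specialized to $l$.

**Proposition 1.** *Let $n\le d^K$. With high probability over the training inputs, for all $\alpha\in\mathbb R^n$ and all $\tau\in[d^{-1/4},1]$,*

$$\#\{l:\ \mu(E_l(\alpha,\tau))\ge d^{-5K}\}\le\tau^{-2}(\log d)^{9K}.$$

The proof is in Appendix A. It restricts $F_\alpha$ to a random subspace of polylogarithmic dimension. Any set of inverse-polynomial measure meets this subspace with constant probability. On the subspace, however, the low-degree part of $F_\alpha$ spans only polylogarithmically many dimensions, and the rest has little overlap with any coordinate.

### 3.3 Specialization at finite width

**Proposition 2.** *Let $n\le d^K$ and $m\ge d^{14K}$, and fix $\tau=\tau(d)\in[d^{-1/4},1]$. With high probability, every frozen-feedback network has at most $\tau^{-2}(\log d)^{9K}$ coordinates to which more than $d^{-4K}m$ neurons are $\tau$-specialized.*

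The proof is in Appendix B. By rotational invariance, both propositions hold in any orthonormal basis fixed in advance.

### 3.4 Discussion

Neither proposition restricts the size of $\alpha$ or how it is chosen. Longer training or a better error signal therefore cannot remove the obstruction.

A statement of this generality needs some assumption on width. For ReLU and $d\ge2$, the $md$ functions $\mathbf 1[w_j\cdot x>0]\,x_l$ are almost surely linearly independent, as one sees by crossing the hyperplanes one at a time. If $m$ is fixed and $n$ is large enough, a suitable $\alpha$ therefore produces any hidden layer. The obstruction belongs to wide networks, the setting for which the Align rules were designed.

## 4. Consequences for Task Performance

Let $h_k$ be the orthonormal Hermite polynomials. Norms and inner products of functions are taken in Gaussian $L^2$. For a fixed mean-zero function $\varphi\in L^2$ with Hermite coefficients $\hat\varphi(k)$, define

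$$y(x)=\frac1{\sqrt d}\sum_{l=1}^d\varphi(x_l),\qquad \varepsilon_k=\sum_{i>k}\hat\varphi(i)^2 .$$

Thus $\varepsilon_k$ is the squared error of the best degree-$k$ polynomial approximation to $y$. The training labels are $y(X_i)$.

### 4.1 A lower bound for frozen feedback

Very large output weights can amplify very small overlaps, so we also account for the size of the update. Define the **movement** $B(f)$ by

$$B(f)^2=\frac1m\sum_jB_j^2,\qquad B_j=|c_j-c_j^{(0)}|\,\|v_j\|+|c_j^{(0)}|\big(\|v_j-v_j^{(0)}\|+|b_j|\big).$$

The normalization is chosen so that the factors of $m$ cancel in both standard scalings. For example, in the NTK scaling $c_j^{(0)}$ carries a factor $\sqrt m$, while the hidden updates carry a factor $1/\sqrt m$.

**Proposition 3.** *Let $n\le d^K$, $m\ge d^{14K}$ and $\gamma\in[0,\sqrt m]$. With high probability, every frozen-feedback network with $B(f)\le d^K$ satisfies*

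$$\|f-y\|^2\ge\varepsilon_{4K+3}-o(1).$$

The proof is in Appendix C. Unless $\varphi$ is a polynomial, this error stays bounded away from zero for every $K$.

### 4.2 Training the last layer attains the bound

For the rest of this section, let $\sigma$ be ReLU with $\sigma'(0)=0$, and let

$$\varphi(z)=|z|-\frac{1+z^2}{\sqrt{2\pi}}.\tag{2}$$

This is the absolute value with its components of degrees zero and two removed. Its nonzero coefficients satisfy

$$\hat\varphi(2j)^2=\frac2\pi\binom{2j}{j}\frac{1}{4^{j}(2j-1)^{2}}\asymp j^{-5/2}\qquad(j\ge2),$$

so $\varepsilon_k\asymp k^{-3/2}$. In both upper bounds below, the biases stay at zero and training uses the empirical mean squared error.

**Proposition 4.** *Take ReLU and the target (2). Fix an even $k\ge2$, and let $\gamma=1$ and $n,m\ge d^{21(k+1)}$. With high probability, $d^{O(k)}$ gradient steps of a suitable size on the output weights alone give*

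$$\|f-y\|^2\le\varepsilon_k+o(1),\qquad B(f)\le d^{8(k+1)}.$$

The proof is in Appendix D. The resulting network is a frozen-feedback network with $\alpha=0$.

Together, Propositions 3 and 4 determine what frozen feedback can achieve on this task. For $K\ge63$, $n=d^K$, $m\ge d^{14K}$ and $\gamma=1$, with high probability

$$\inf\{\|f-y\|^2:\ f\text{ is a frozen-feedback network},\ B(f)\le d^K\}\asymp K^{-3/2},$$

with absolute implied constants. No other $\gamma\in[0,\sqrt m]$ improves the order. Equivalently, the exponent $K$ needed for a small fixed error $\epsilon$ is $\Theta(\epsilon^{-2/3})$, whether or not the hidden layer is trained.

### 4.3 Backpropagation and Align-prop learn the target

Boopathy and Fiete also define Align-prop, which replaces $\sigma'(v_j^{(0)}\cdot X_i)$ in (1) by $\sigma'(v_j^{(t)}\cdot X_i)$. When the hidden layer is trained before the output layer, Align-prop coincides with backpropagation.

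**Proposition 5.** *Take ReLU and the target (2). Let $\gamma=d^{-14}$ and $n,m\ge d^{150}$. Run $d^5$ full-batch gradient steps on the hidden weights with learning rate $m/(2\gamma)$, and then $8d^{30}$ steps on the output weights with learning rate $m/(4d^{15})$. With high probability,*

$$\|f-y\|^2=O(1/d),\qquad B(f)\le d^{57}.$$

*Moreover, each of the $2d$ vectors $\pm e_l$ is within $O(1/d)$ of the normalized weights of at least $d^{-9}m$ neurons.*

The proof is in Appendix E. The exponents have not been optimized.

To compare the rules directly, fix any $K\ge150$ and take $n=d^K$ and $m\ge d^{14K}$. On the same data and from the same initialization, backpropagation and Align-prop reach vanishing error. Every run of Align-zero or Align-ada with movement at most $d^K$ has error $\Omega(K^{-3/2})$. Since Align-prop never updates its feedback weights, the gap is caused by the frozen activation derivatives.

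## 5. Conclusion

In wide two-layer networks with Gaussian inputs and zero initial biases, a frozen feedback Jacobian sharply limits the number of directions to which neurons can specialize. For our target and polynomial budgets, it improves on last-layer training by at most a constant factor in error, while layerwise backpropagation reaches vanishing error. The results are asymptotic. They do not cover deeper networks, vector outputs, random initial biases or coordinatewise adaptive optimizers.

# Appendix

We take $d$ sufficiently large throughout. Constants $c,C>0$ may depend on $K$, $\sigma$ and fixed degrees or moment orders, but never on $d,n,m,\alpha$ or $\tau$. We write $\bar v=v/\|v\|$, with $\bar0=0$, and $\Pi_S$ for the orthogonal projection onto $S$. We use two standard results.

**Hypercontractivity** (Nelson, 1973). Let $U_r$ multiply the degree-$k$ Hermite component of a function by $r^k$. In any dimension, $\|U_r\psi\|_q\le\|\psi\|_{q'}$ whenever $1<q'\le q$ and $r^2\le(q'-1)/(q-1)$.

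**VC inequality** (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Let $\mathcal A$ be a measurably parametrized class of sets of VC dimension at most $D$, where $D\ge1$. Let $\psi$ be square-integrable, and let $\hat{\mathbb E}$ average over $N$ independent samples. Then, with an absolute constant $C$,

$$\mathbb E\sup_{A\in\mathcal A}\big|(\hat{\mathbb E}-\mathbb E)[\psi\mathbf 1_A]\big|\le C\|\psi\|_2\sqrt{D/N}.$$

## A. Proof of Proposition 1

We begin with two lemmas. The first says that the high-degree parts of the activation derivatives behave almost independently across examples. The second says that a random subspace of small dimension detects any set of inverse-polynomial measure.

Set

$$\rho=d^{-2/5},\qquad \nu=d^{-1/20},\qquad p=3K,\qquad u_i=\bar X_i,\qquad r_i=\|X_i\|/\sqrt d.$$

Gaussian concentration and a union bound give, with high probability,

$$r_i\in[1/2,2],\qquad \|u_i\|_\infty\le\rho,\qquad |u_i\cdot u_j|\le\rho\quad(i\ne j).$$

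Fix such inputs. With $g_i(z)=\sigma'(r_iz)$, we have $F_\alpha(w)=\sum_i\alpha_ig_i(w\cdot u_i)u_i$.

Let $G$ be a $d\times s$ standard Gaussian matrix and put $Y_i=G^\top u_i$. A function has *rank at least $k$* if it has no Hermite component of degree below $k$. An event is *overwhelmingly likely* if its failure probability is $O(d^{-A})$ for every fixed $A$.

**Lemma 1.** *Let $\psi_i,\psi_i':\mathbb R^s\to\mathbb R$ have Gaussian moments of every fixed order bounded by constants. Let $\sum_i\alpha_i^2\le1$, and let $q\ge2$ be a fixed even integer.*

*(a) If each $\psi_i$ has mean zero and $\max_i\alpha_i^2\le\nu$, then*
$$\mathbb E\Big(\sum_i\alpha_i^2\psi_i(Y_i)\Big)^q\le C\nu^{q/2}.$$

*(b) If all $\psi_i,\psi_i'$ have rank at least $p$ and $|\beta_{ij}|\le1$, then*
$$\mathbb E\Big(\sum_i\alpha_i\psi_i(Y_i)\Big)^q\le C,\qquad \mathbb E\Big(\sum_{i\ne j}\alpha_i\alpha_j\beta_{ij}\psi_i(Y_i)\psi_j'(Y_j)\Big)^q\le C.$$

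*The constants do not depend on $s$.*

*Proof.* Consider at most $q$ distinct indices, and functions $\phi_i$ of rank at least $k_i\ge0$. The corresponding $Y_i$ have covariance $(I+R)\otimes I_s$, where $R$ has zero diagonal and entries bounded by $\rho$. For $\epsilon=q\rho$, the matrix $I+R/\epsilon$ is diagonally dominant, so it is a correlation matrix. We may therefore write

$$Y_i=\sqrt\epsilon\,Z_i+\sqrt{1-\epsilon}\,Z_i',$$

where all $Z_i,Z_i'$ are standard Gaussian and the $Z_i'$ are independent of each other and of $(Z_i)_i$. Integrating out the $Z_i'$, then applying Hölder's inequality and hypercontractivity, gives

$$\Big|\mathbb E\prod_i\phi_i(Y_i)\Big|\le\prod_i\|U_{\sqrt\epsilon}\phi_i\|_q\le\prod_i\|U_{\sqrt{q\epsilon}}\phi_i\|_2\le\prod_i(q^2\rho)^{k_i/2}\|\phi_i\|_2.\tag{3}$$

Expand each moment in the lemma, and group the terms according to which indices coincide. The number of such patterns is bounded. Apply (3), with $2q$ in place of $q$ for the double sum, taking $\phi_i$ to be the product of all factors with index $i$.

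In (a), summing over an index that appears once contributes at most $C\rho^{1/2}\le C\nu^{1/2}$. An index that appears $t\ge2$ times contributes at most $C\sum_i\alpha_i^{2t}\le C\nu^{t-1}\le C\nu^{t/2}$.

In (b), an index that appears once contributes at most $C\rho^{p/2}\sum_i|\alpha_i|\le C\sqrt{n\rho^p}\le C$. An index that appears $t\ge2$ times contributes at most $C\sum_i|\alpha_i|^t\le C$. Multiplying the contributions proves both parts. ∎

**Lemma 2.** *Let $s=\lceil22K\log^3d\rceil$. There is a set $\Theta$ of $d^{5K}$ unit vectors in $\mathbb R^s$ with $|\theta\cdot\theta'|\le1/\log d$ for $\theta\ne\theta'$. For every $E\subseteq\mathbb R^d$ with $\mu(E)\ge d^{-5K}$,*

$$\mathbb P(G\theta\in E\text{ for some }\theta\in\Theta)\ge(1+e^{10K})^{-1}.$$

*Proof.* Choose independent normalized random sign vectors. By Hoeffding's inequality, some pair violates the bound with probability at most $2d^{10K}e^{-s/(2\log^2d)}<1$. Hence $\Theta$ exists.

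For standard Gaussian vectors $w,w'$ with correlation $r\in(0,1)$, hypercontractivity gives

$$\mathbb P(w\in E,\,w'\in E')=\langle U_{\sqrt r}\mathbf 1_E,U_{\sqrt r}\mathbf 1_{E'}\rangle\le(\mu(E)\mu(E'))^{1/(1+r)}.$$

Negative correlations are handled by reflecting $E'$, and $r=0$ is immediate. For distinct $\theta,\theta'\in\Theta$, we obtain

$$\mathbb P(G\theta\in E,\ G\theta'\in E)\le\mu(E)^{2-2/\log d}\le e^{10K}\mu(E)^2.$$

The count $Z=\#\{\theta:G\theta\in E\}$ thus satisfies $\mathbb EZ\ge1$ and $\mathbb EZ^2\le\mathbb EZ+e^{10K}(\mathbb EZ)^2$. The claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

**Proof of the proposition.** Define

$$c_*=\min_{r\in[1/2,2]}\ \sum_{k\ge3p}\langle\sigma'(r\,\cdot),h_k\rangle^2.$$

The sum equals $\|\sigma'(r\,\cdot)\|^2$ minus finitely many squared coefficients. It is continuous in $r$, by a change of variables and dominated convergence. It is positive, because a bounded polynomial is constant and $\sigma$ is not affine. Hence $c_*>0$.

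Fix $\alpha$ and $\tau$, and write $F=F_\alpha$ and $E_l=E_l(\alpha,\tau)$. Order the examples so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$, with $\alpha_i=0$ for $i>n$. Put $T_t=\sum_{i>t}\alpha_i^2$ and $M=\lceil d^{1/10}\rceil$.

For $t\le2M$, the Gram matrix of $u_1,\dots,u_t$ is at least $I/2$. Their span $H$ therefore satisfies

$$\|\Pi_Hz\|\le\sqrt{4M}\,\rho\le\tfrac12d^{-1/3}\qquad\text{for }z=e_l\text{ and for }z=u_i,\ i>t.\tag{4}$$

**Case 1: $\alpha_{t+1}^2\le\nu T_t$ for some $0\le t\le2M$.**

Take the least such $t$, and let $H$ be as above. Put $\Pi=I-\Pi_H$ and $\tilde u_i=\Pi u_i$. For distinct $i,j>t$, (4) gives

$$\tfrac12\le\|\tilde u_i\|^2\le1,\qquad\|\tilde u_i\|_\infty\le2\rho,\qquad|\tilde u_i\cdot\tilde u_j|\le2\rho.$$

Let $\xi_i$ be the part of $g_i$ of Hermite degree at least $p$. It is a bounded function minus a polynomial of bounded degree and coefficients, so its moments are bounded. We have

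$$\Pi F(w)=P(w)+N(w),\qquad N(w)=\sum_{i>t}\alpha_i\xi_i(w\cdot u_i)\tilde u_i,$$

where $P$ is a vector-valued polynomial of degree less than $p$.

Take $s$ and $\Theta$ from Lemma 2, and write $N_\theta=N(G\theta)$. Let $S$ be the span of all vectors $\Pi G\theta$ and $P(G\theta)$ with $\theta\in\mathbb R^s$. Counting monomials in $\theta$ gives

$$\dim S\le D:=s+(s+1)^{p-1}\le C(\log d)^{9K-3}.$$

If $T_t=0$, then $N=0$. In that event set $S'=S$ and go to Step 3. Otherwise rescale $\alpha$ so that $T_t=1$, which does not change the sets $E_l$. Then $\alpha_i^2\le\nu$ for all $i>t$.

*Step 1: the high-degree part concentrates.* Put

$$\kappa(\theta,\theta')=\sum_{i>t}\alpha_i^2\|\tilde u_i\|^2\sum_{k\ge p}\hat g_i(k)^2(\theta\cdot\theta')^k.$$

This is the expected sum of the diagonal terms in $N_\theta\cdot N_{\theta'}$. Lemma 1(a) bounds the centered $q$-th moment of that sum by $C\nu^{q/2}$. Lemma 1(b) bounds the $q$-th moment of the off-diagonal sum, and of each coordinate of $N_\theta$, by $C\rho^q$.

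Here $q$ is arbitrary and $|\Theta|$ is polynomial in $d$. By Markov's inequality and a union bound, it is overwhelmingly likely that for all $\theta,\theta'\in\Theta$,

$$|N_\theta\cdot N_{\theta'}-\kappa(\theta,\theta')|\le\nu^{1/4},\qquad\|N_\theta\|_\infty\le d^{-1/3}.\tag{5}$$

Assume (5). Since $\kappa(\theta,\theta)\le1$, we also have $\|N_\theta\|\le2$.

*Step 2: few of the $N_\theta$ are close to $S$.* Let $\lambda=\sqrt{c_*}/4$, and call $\theta$ *degenerate* if $\operatorname{dist}(N_\theta,S)<\lambda$. Suppose that $2D$ points of $\Theta$ are degenerate.

On these points, each matrix $((\theta\cdot\theta')^k)_{\theta,\theta'}$ is positive semidefinite. It is at least $I/2$ for $k\ge3p$, since $2D(\log d)^{-3p}\le1/2$. Hence $\kappa\succeq(c_*/4)I$. By (5), the Gram matrix of the corresponding $N_\theta$ is at least $(c_*/8)I$.

The Gram matrix of their projections onto $S$ has a kernel of dimension at least $D$. On that kernel, the Gram matrix of their components orthogonal to $S$ is at least $c_*/8$. Its trace is therefore at least $Dc_*/8$. But degeneracy makes this trace less than $2D\lambda^2=Dc_*/8$, a contradiction.

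So there are fewer than $2D$ degenerate points. Add their vectors $N_\theta$ to $S$, obtaining a subspace $S'$ with $\dim S'\le3D$.

*Step 3: every detected coordinate overlaps $S'$.* Call $l$ *detected* if $G\theta\in E_l$ for some $\theta\in\Theta$. Choose $v\in\operatorname{span}\{G\theta,F(G\theta)\}$ with $\|v\|=1$ and $|v_l|>\tau$. By (4), $|(\Pi v)_l|\ge\tau/2$.

If $N=0$ or $\theta$ is degenerate, then $\Pi v\in S'$, so $\|\Pi_{S'}e_l\|\ge\tau/2$. Otherwise write $\Pi v=z+\beta N_\theta$ with $z\in S$. Taking distances to $S$ gives $|\beta|\le1/\lambda$, and hence

$$\|z\|\le1+2/\lambda,\qquad|z_l|\ge\tau/2-d^{-1/3}/\lambda\ge\tau/4.$$

In all cases $\|\Pi_{S'}e_l\|\ge c\tau$. Since $\sum_l\|\Pi_{S'}e_l\|^2\le3D$, at most $CD\tau^{-2}$ coordinates are detected.

Allowing for the failure of (5), the expected number of detected coordinates is at most $CD\tau^{-2}+1$. By Lemma 2, each $l$ with $\mu(E_l)\ge d^{-5K}$ is detected with probability at least $(1+e^{10K})^{-1}$. The number of such $l$ is therefore at most $CD\tau^{-2}\le\tau^{-2}(\log d)^{9K}$.

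**Case 2: $\alpha_{t+1}^2>\nu T_t$ for every $0\le t\le2M$.**

Now $\alpha_M\ne0$, and $T_{t+1}\le(1-\nu)T_t$ throughout this range. Hence $T_{2M}\le e^{-\nu M}\alpha_M^2/\nu$. Since $\nu M\ge d^{1/20}$, the terms of $F(w)$ with $i>2M$ have total norm at most $\sqrt{nT_{2M}}\le|\alpha_M|/d$.

Let $H=\operatorname{span}\{u_1,\dots,u_{2M}\}$ and $w\sim\mu$. The following are overwhelmingly likely:

$$\frac1M\sum_{i\le M}g_i(w\cdot u_i)^2\ge\frac{c_*}2,\qquad\|w\|_\infty\le d^{-1/3}\|w\|,\qquad\|\Pi_Hw\|\le\frac{\|w\|}4.$$

The first follows from Lemma 1(a), with $s=1$, weights $1/M$ and $\psi_i=g_i^2-\mathbb Eg_i^2$. The other two follow from Gaussian concentration.

On this event, the sum of the first $2M$ terms of $F(w)$ has squared norm at least $\alpha_M^2Mc_*/4\ge4\alpha_M^2$. Thus $\operatorname{dist}(F(w),H)\le\|F(w)\|/d$. Using (4), we obtain

$$\|F(w)\|_\infty\le d^{-1/3}\|F(w)\|,\qquad|w\cdot F(w)|\le\tfrac12\|w\|\,\|F(w)\|.$$

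Every $v=\beta_1w+\beta_2F(w)$ then satisfies

$$\|v\|_\infty\le d^{-1/3}\big(\|\beta_1w\|+\|\beta_2F(w)\|\big)\le2d^{-1/3}\|v\|\le\tau\|v\|.$$

So $w$ belongs to no $E_l$, and $\mu(E_l)<d^{-5K}$ for every $l$. ∎

## B. Proof of Proposition 2

Condition on inputs for which Proposition 1 holds. A point $w$ lies in $E_l(\alpha,\tau)$ exactly when the quadratic form

$$(\beta_1,\beta_2)\mapsto\big(\beta_1w_l+\beta_2F_\alpha(w)_l\big)^2-\tau^2\|\beta_1w+\beta_2F_\alpha(w)\|^2$$

has positive trace or negative determinant. Both quantities are polynomials of degree at most two in $\alpha$. As functions of $w$, they therefore lie in fixed vector spaces of dimension $O(n^2)$. The class $\{E_l(\alpha,\tau):\alpha\in\mathbb R^n\}$ thus has VC dimension $O(n^2)$.

Let $\mu_m$ be the empirical measure of the $w_j$. The VC inequality gives

$$\mathbb E\max_l\sup_\alpha|(\mu_m-\mu)(E_l(\alpha,\tau))|\le Cdn/\sqrt m\le Cd^{1-6K}.$$

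With high probability, all these deviations are at most $d^{-4K}/2$. Then $\mu(E_l)<d^{-5K}$ implies $\mu_m(E_l)\le d^{-4K}$. Every neuron that is $\tau$-specialized to $l$ has $w_j\in E_l$, so Proposition 1 gives the result. ∎

## C. Proof of Proposition 3

We show that an unspecialized neuron contributes almost nothing to a high-degree Hermite coefficient. Fix $k\ge4K+4$. We have

$$\langle\sigma(v\cdot x+b),h_k(x_l)\rangle=\bar v_l^{\,k}\,\Psi(\|v\|,b),\qquad\Psi(r,b)=\mathbb E[\sigma(rz+b)h_k(z)],$$

where $z\sim N(0,1)$. Since $\sigma$ is 1-Lipschitz and $\mathbb Eh_k=0$,

$$|\Psi(r,b)|\le r,\qquad|\Psi(r,b)-\Psi(r',0)|\le|r-r'|+|b|.$$

Also $\|\bar v-\bar v^{(0)}\|\le2\|v-v^{(0)}\|/\|v^{(0)}\|$. Put $t_{jl}=\max(|\bar v_{j,l}|,|\bar v^{(0)}_{j,l}|)$. Changing the three factors of $c_j\bar v_{j,l}^{\,k}\Psi(\|v_j\|,b_j)$ one at a time gives

$$|\langle f-f^{(0)},h_k(x_l)\rangle|\le\frac{2k+1}{m}\sum_jB_j\,t_{jl}^{k-1}.$$

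Apply Proposition 2 with $\tau=d^{-1/4}$ to both $f$ and $f^{(0)}$. It gives a set $I$ of $d-o(d)$ coordinates such that, for each $l\in I$, at most $2d^{-4K}m$ neurons have $t_{jl}>\tau$. For these $l$, Cauchy–Schwarz yields

$$\langle f-f^{(0)},h_k(x_l)\rangle^2\le Cd^{2K}\big(d^{-(k-1)/2}+2d^{-4K}\big)\le Cd^{-3/2}.$$

For the initial network, independence of the centered $a_j$ and the bound $\gamma^2\le m$ give

$$\mathbb E\sum_l\langle f^{(0)},h_k(x_l)\rangle^2\le d\,\mathbb E\,\bar w_{1,1}^{\,2k}=O(d^{1-k}).$$

Thus, with high probability, $\sum_{l\in I}\langle f,h_k(x_l)\rangle^2=o(1)$ uniformly over the networks in the proposition.

The functions $h_k(x_l)$ with $k\ge1$ are orthonormal, and $\langle y,h_k(x_l)\rangle=\hat\varphi(k)/\sqrt d$. For every fixed $k_1$, Bessel's inequality now gives

$$\|f-y\|^2\ge\sum_{k=4K+4}^{k_1}\hat\varphi(k)^2-o(1).$$

Letting $k_1\to\infty$ sufficiently slowly completes the proof. ∎

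## D. Proof of Proposition 4

In Appendices D and E, $\sigma$ is ReLU and the target is given by (2). It is convenient to approximate the target by

$$y^\circ(x)=\frac{\|x\|_1}{\sqrt d}-\sqrt{\frac2\pi}\,\|x\|.$$

Since $y^\circ-y=(\|x\|-\sqrt d)^2/\sqrt{2\pi d}$, we have $\|y^\circ-y\|^2=O(1/d)$. We also use the identity

$$\sqrt{2/\pi}\,\|x\|=2\sqrt d\;\mathbb E_w\,\sigma(w\cdot x/\sqrt d).\tag{6}$$

The next lemma reduces both upper bounds to finding suitable output weights. For fixed hidden weights, let $L(c)$ and $\hat L(c)$ be the population and empirical mean squared errors. Write $\|c\|_m^2=\frac1m\sum_jc_j^2$.

**Lemma 3.** *Let $V\ge d$ be an integer and $n\ge V^{21}$. With high probability over the sample, the following holds for all hidden weights with $\frac1m\sum_j\|v_j\|^4\le V^4$, and all $c^{(0)},c^*$ with $\|c^{(0)}\|_m,\|c^*\|_m\le V$ and $L(c^*)\le1$. After $8d^2V^4$ gradient steps from $c^{(0)}$ with learning rate $m/(4dV^2)$,*

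$$L(c)\le L(c^*)+3/d,\qquad|c_j-c_j^{(0)}|\le V^6\|v_j\|.$$

*Proof.* Consider all networks with $\frac1m\sum_j|c_j|\|v_j\|\le V^3$, and expand their squared error. Apply the VC inequality to the functions $x_kx_l$, $yx_l$ and $y^2$, which have bounded $L^2$ norms, over intersections of two halfspaces. This gives

$$\mathbb E\sup|\hat L-L|\le CV^6d^{5/2}/\sqrt n\le Cd^{-2}.$$

With high probability, the supremum is at most $1/d$ and $\hat{\mathbb E}\|x\|^2\le2d$.

In the norm $\|\cdot\|_m$, the function $\hat L$ is convex and $4dV^2$-smooth, and the iteration is gradient descent with step $\eta=1/(4dV^2)$. Hence $\hat L$ does not increase, and

$$\|c^{(t+1)}-c^*\|_m^2\le\|c^{(t)}-c^*\|_m^2-2\eta\big(\hat L(c^{(t+1)})-\hat L(c^*)\big).$$

Summing over $t$ gives $\hat L(c)\le\hat L(c^*)+1/d$ and $\|c-c^*\|_m^2\le4V^2+8dV^2$. Thus $\|c\|_m\le V^2$, so the uniform bound applies to $c$. This proves the first claim.

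Since $\|y\|\le1$, we have $\hat L(c^{(0)})\le4V^4$. Each step therefore changes $c_j$ by at most $4\eta V^2\sqrt{2d}\,\|v_j\|$. Summing proves the second claim. ∎

**Proof of the proposition.** Let $Q(z)=\sum_iQ_iz^i$ be the Hermite projection of $|z|$ onto degrees at most $k$. Only even $i$ occur, and $\hat\sigma(i)\ne0$ for these $i$. Put $r=\|x\|/\sqrt d$. By homogeneity,

$$\mathbb E_w[h_i(w_l)\sigma(w\cdot x/\sqrt d)]=\hat\sigma(i)\,d^{-i/2}\,r\,(x_l/r)^i.$$

Define

$$c^*(w)=\frac1{\sqrt d}\sum_l\sum_{i\text{ even}}\frac{Q_id^{i/2}}{\hat\sigma(i)}h_i(w_l)-2\sqrt d.$$

Its $L^4$ norm is $O(d^{(k+1)/2})$. By (6),

$$f^*(x):=\mathbb E_w[c^*(w)\sigma(w\cdot x/\sqrt d)]=\frac1{\sqrt d}\sum_lrQ(x_l/r)-\sqrt{2/\pi}\,\|x\|.$$

Consequently,

$$y^\circ-f^*=\frac1{\sqrt d}\sum_l\big(|x_l|-Q(x_l)\big)+\sqrt d\sum_iQ_i\Big(\frac1d\sum_lx_l^i\Big)(1-r^{1-i}).$$

The first term has squared norm $\varepsilon_k$. For the second, the following estimates hold in every fixed $L^q$:

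$$r-1=O(d^{-1/2}),\qquad\frac1d\sum_lx_l^i=\mathbb Ez^i+O(d^{-1/2}),\qquad1-r^{1-i}=(i-1)(r-1)+O(1/d).$$

The last uses Taylor's theorem and the boundedness of fixed negative moments of $r$. The second term is therefore $\sqrt d\,(r-1)\,\mathbb E[zQ'(z)-Q(z)]+O(d^{-1/2})$. By Gaussian integration by parts and $k\ge2$,

$$\mathbb E[zQ'-Q]=\mathbb E[(z^2-2)Q]=\mathbb E[(z^2-2)|z|]=0.$$

It follows that $\|f^*-y\|^2=\varepsilon_k+o(1)$.

Take $c_j^*=c^*(w_j)$. The expected squared distance from this finite network to $f^*$ is $O(d^{k+1}/m)$. With high probability, Lemma 3 applies with $V=d^{k+1}$. It gives the stated error, and $B(f)\le V^6(\frac1m\sum_j\|v_j\|^4)^{1/2}\le V^8$. ∎

## E. Proof of Proposition 5

We compute the population gradient and show that training follows it closely. Some neurons then converge to each signed coordinate direction and represent $\|x\|_1$. Others barely move and represent $\|x\|$.

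**The population gradient.** For standard Gaussians $z,z'$ with correlation $t$,

$$\mathbb E[|z|\sigma(z')]=\frac{\sqrt{1-t^2}+t\arcsin t}{\pi},\qquad\mathbb E[(1+z^2)\sigma(z')]=\frac{2+t^2}{\sqrt{2\pi}}.$$

Hence

$$\mathbb E[y\,\sigma(v\cdot x)]=\frac{\|v\|}{\pi\sqrt d}\sum_l\chi(\bar v_l),\qquad\chi(t)=\sqrt{1-t^2}+t\arcsin t-1-\frac{t^2}2.$$

Define

$$A(t)=\frac{\arcsin t}{t}-1,\qquad\tilde A(t)=\frac{1-\sqrt{1-t^2}-t^2/2}{t^2},\qquad R(u)=\sum_lu_l^2\tilde A(u_l).$$

Both $A$ and $\tilde A$ are power series in $t^2$ with nonnegative coefficients and no constant term. On $[-1,1]$ they satisfy $A\le1$ and $\tilde A\le1/2$. Since $\chi'(t)=tA(t)$ and $A(t)\ge t^2/6$,

$$A(t)-\tilde A(t)=\chi(t)/t^2\ge t^2/24.\tag{7}$$

Differentiating in $v$ gives

$$\mathbb E[y\,\sigma'(v\cdot x)x]=\frac{\Gamma(\bar v)}{\pi\sqrt d},\qquad\Gamma_l(u)=u_l\big(A(u_l)-R(u)\big),\qquad\|\Gamma(u)\|\le1.$$

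**The empirical dynamics.** Let $T=d^5$. Apply the VC inequality to the functions $yx_l$ over halfspaces. With high probability, the empirical version of this gradient is within $d^{-8}$ of its expectation for every $v$. Also with high probability, $\hat{\mathbb E}\|x\|^2\le2d$, and the averages over $j$ of $a_j^4$ and $\|v_j^{(0)}\|^4$ are at most 4.

We claim that $\|v_j^{(t)}-v_j^{(0)}\|\le t|a_j|$ for all $j$ and $t\le T$. If this holds at time $t$, then $|f^{(t)}(x)|\le4\gamma T\|x\|$. The network's own output therefore contributes at most $8\gamma Td=8d^{-8}$ to the norm of $\hat{\mathbb E}[(y-f^{(t)})\sigma'(v_j\cdot x)x]$. Thus

$$v_j^{(t+1)}=v_j^{(t)}+\frac{a_j}{\pi\sqrt d}\big(\Gamma(\bar v_j^{(t)})+\zeta_j^{(t)}\big),\qquad\|\zeta_j^{(t)}\|\le d^{-7}.\tag{8}$$

This step has norm at most $|a_j|$, which proves the claim by induction.

**Specialization.** Let $J_{l,\pm}$ be the set of neurons with

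$$a_j\in[1,2],\qquad\pm w_{j,l}\in[4\sqrt{\log d},\,5\sqrt{\log d}],\qquad|w_{j,k}|\le2\sqrt{\log d}\quad(k\ne l).$$

A neuron belongs to this set with probability of order $d^{-8}/\sqrt{\log d}$. Let $J_0=\{j:|a_j|\le d^{-6}\}$. These sets are disjoint. By Chernoff's bound, with high probability every $|J_{l,\pm}|\ge d^{-9}m$, and $|J_0|\ge d^{-6}m/2$.

Consider a neuron in $J_{1,+}$; the other sets are treated identically. Drop the neuron index, so that subscripts now denote coordinates. We have $v_1^{(0)}\in[d^{-1/2},1]$ and $\|v^{(t)}\|\le3T$. We prove by induction that

$$v_1^{(t)}\ge v_1^{(0)}+\frac{t}{80d^2},\qquad\max_{k\ne1}|v_k^{(t)}|\le\omega_t:=\tfrac12\sqrt{v_1^{(t)}v_1^{(0)}}.\tag{9}$$

This holds at $t=0$. Assume it at time $t$, and put $u=\bar v^{(t)}$. Then $|u_k|\le u_1/2$ for $k\ne1$, so $u_1\ge d^{-1/2}$ and $0\le R(u)\le\tilde A(u_1)$. By (7) and the bound $A(u_k)\le A(u_1)/4$,

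$$\Lambda:=A(u_1)-R(u)\in\Big[\frac1{24d},1\Big],\qquad-\frac12\le A(u_k)-R(u)\le\frac\Lambda4\quad(k\ne1).$$

Put $\epsilon=a/(\pi\sqrt d)\le\|v^{(t)}\|$ and $\lambda=\epsilon\Lambda/\|v^{(t)}\|\le1$. Then

$$\lambda\omega_t\ge\epsilon d^{-13/2}/144\ge20\epsilon d^{-7}.$$

The error in (8) therefore changes each coordinate by at most $\lambda\omega_t/20$. Since $\omega_t\le v_1^{(t)}/2$,

$$v_1^{(t+1)}\ge\big(1+\tfrac{39}{40}\lambda\big)v_1^{(t)},\qquad|v_k^{(t+1)}|\le\big(1+\tfrac3{10}\lambda\big)\omega_t.$$

The first part of (9) is preserved because $\lambda v_1^{(t)}=\epsilon\Lambda u_1\ge1/(24\pi d^2)$. The second is preserved because $(1+\frac3{10}\lambda)^2\le1+\frac{39}{40}\lambda$.

At time $T$, (9) gives $v_1\ge d^3/80$ and $|v_k|/v_1=O(d^{-3/2})$ for $k\ne1$. Hence $\|\bar v-e_1\|=O(1/d)$, which proves the specialization claim.

**The output layer.** Set

$$c_j^*=\frac{m}{\sqrt d\,|J_{l,\pm}|\,\|v_j^{(T)}\|}\quad(j\in J_{l,\pm}),\qquad c_j^*=-\frac{2\sqrt d\,m}{|J_0|}\quad(j\in J_0),$$

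and $c_j^*=0$ otherwise. All these weights are at most $d^7$ in absolute value.

We use the bound $\|\sigma(v\cdot x)-\sigma(v'\cdot x)\|\le\|v-v'\|$. It shows that the sets $J_{l,\pm}$ together represent $\|x\|_1/\sqrt d$ with $L^2$ error $O(d^{-1/2})$.

The neurons in $J_0$ have moved by at most $Td^{-6}=1/d$. Their initial weights are independent standard Gaussians, because $J_0$ depends only on the $a_j$. By (6), they represent $-\sqrt{2/\pi}\,\|x\|$ up to a displacement error of at most $2d^{-1/2}$ and a sampling error of mean square at most $4d/|J_0|$.

Thus $L(c^*)=O(1/d)$ with high probability. Lemma 3 is uniform over the hidden weights, so it applies to the trained layer with $V=d^7$. It gives final error $O(1/d)$ and

$$B(f)\le V^8+2\gamma T\le d^{57}.\qquad∎$$
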